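# Two Strangers Balance the Budget: Efficient Mechanisms for Partially-Synchronized DEC-MDPs with Interacting Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when self-interested agents can be coordinated efficiently without outside money, if their hidden actions affect one another and they periodically lose contact with the coordinator. We extend partially-synchronized DEC-MDPs by an *influence graph*, which says whose states and actions enter whose transitions. The model is finite and commonly known, and next states are drawn independently given the current states and actions. Agents have quasilinear utility, observe their own rewards, and settle their accounts at the end. Call two agents *strangers* if no transition function involves both. We prove that every instance on a graph has an efficient, exactly budget-balanced mechanism if and only if the graph contains two strangers. One such pair suffices to implement the optimal policy in sequential equilibrium, however strongly the other agents are coupled. Without one, for any fixed bound on payments, there is an instance in which balanced payments among the $n$ agents recover at most about a $1/n$ fraction of the welfare lost without payments. Inaccessibility determines this boundary: when agents are always accessible, the exact condition is only that no transition function involves everyone.

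## Introduction

Consider a cooperative of taxi drivers who share a dispatcher. A driver who cruises a district takes fares from colleagues there, and one who blocks a taxi rank delays those behind. The dispatcher sees none of this and sometimes loses radio contact with a driver. The cooperative has no outside owner, so every bonus must be paid by other drivers. Can the dispatcher still make it in each driver's interest to do what is best for the group?

Seuken, Cavallo, and Parkes (2008) introduced *partially-synchronized DEC-MDPs* (PS-DEC-MDPs) to study private actions under periodic inaccessibility. Their efficient mechanism runs a deficit, and it requires that no agent's transitions or rewards depend on another agent. They show by example that it fails without this requirement, and they propose relaxing it with the technique of Mezzetti (2004).

That technique does restore efficiency: pay each agent the rewards that the others say they received. Entry fees can cancel the deficit on average, but an outsider must still absorb the realized imbalance. Holmström (1982) showed that a team may be unable to do without such a *budget breaker*. Athey and Segal (2013) showed that none is needed when types are independent. We find the exact boundary between these two results:

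> Every finite-horizon PS-DEC-MDP on a given influence graph has an efficient, budget-balanced mechanism if and only if some two agents never appear in the same transition function.

We assume throughout a finite, commonly known model with conditionally independent transitions, quasilinear utility, rewards observed by their recipients, and enforceable payments.

The two strangers may influence each other indirectly, and all agents' states may be correlated. If each of the $n$ agents is directly influenced by at most $d$ others, strangers exist whenever $d^2+d+1<n$.

The difficulty comes from inaccessibility. Balanced mechanisms have agents bet on one another's news, and these bets must stay fair when the bettor deviates. An agent returning from a period of silence describes its past after seeing what happened later, so it can *backdate* that past to win its bets. Our mechanism lets only the two strangers bet. Their messages are entered at the time they are sent, while everyone else's experience is entered at the time it occurred. Conversely, when there are no strangers, we build an instance in which every agent can backdate with exactly the same statistical effect. Balanced payments cannot deter all of them at once.

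### Related Work

Paying agents for changes in expected externalities goes back to d'Aspremont and Gérard-Varet (1979). We use the dynamic form due to Athey and Segal (2013), whose balance result assumes independent types. He and Li (2016) combine budget balance with Mezzetti's reports of realized rewards, also under independent types. Csóka (2006) lets agents with hidden actions affect each other through contractible consequences. Liu (2018) treats interdependent values using correlation across time. Liu, Farina, and Ozdaglar (2026) obtain balanced transfers that are conditioned on whether a player deviated. In our setting interactions and deviations are both hidden, and reports arrive out of causal order.

For static problems, balance has been studied through conditions on the particular distribution of types or signals (d'Aspremont, Crémer, and Gérard-Varet 2004; Kosenok and Severinov 2008; Rahman and Obara 2010; d'Aspremont and Crémer 2024) and through monitoring among partners (Miller 1997). We borrow from this literature the principle that deviations which cannot be attributed to anyone obstruct balance. Our condition concerns the graph alone and covers all transition probabilities, including degenerate ones.

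Lemma 2 below is a relative of the product structure condition of Fudenberg, Levine, and Maskin (1994), and of conditional independence arguments in decentralized control (Mahajan 2013). The new ingredients are the ledger that produces this structure from late reports, and the matching impossibility for every graph without strangers.

## PS-DEC-MDPs with Interacting Agents

There is a center and a set of agents $I=\{1,\dots,n\}$, with $n\ge2$.

**Definition 1 (Influence graph).** *An influence graph $G$ assigns to each agent $j$ a set $N_j\subseteq I$ containing $j$. It has an edge $i\to j$ whenever $i\in N_j$. Two agents are* strangers *if no $N_j$ contains both.*

Thus neither stranger directly influences the other, and no third agent is directly influenced by both.

**Definition 2 (PS-DEC-MDP on $G$).** *An instance on $G$ consists of the following.*

- Agent $i$ has finite sets of states $S_i$, accessible states $AS_i\subseteq S_i$, and actions $A_i$. The center has finite sets $S_c$ and $A_c$. Action sets may depend on the period.
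- There is a horizon $T$ and a known initial state in which all agents are accessible.
- Given the current states and actions, the next states are drawn independently. The center's has law $P_c(\cdot\mid s_c,a_c)$. Agent $j$'s has law $P_j(\cdot\mid s_{N_j},a_{N_j},s_c,a_c)$, which does not depend on $(s_c,a_c)$ when $s_j\notin AS_j$.
- Agent $j$ receives reward $R_j(s_j,a_j,s_j')$ in each period. The center has no intrinsic reward.

A reward can be recorded in $s'_j$, so it may depend on every argument of $P_j$. The form of $R_j$ says only that agents observe their own rewards. Discounting can be included by recording time in the state. The model of Seuken et al. is the case $N_j=\{j\}$.

We write $r_i$ for agent $i$'s total reward, $W=\sum_i r_i$ for welfare, and $\bar r$ for the largest absolute one-period reward.

### Mechanisms and Optimal Policies

Each period $t=0,\dots,T-1$ has four steps.

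1. Each accessible agent sends a message or stays silent. Inaccessible agents are silent, and the center cannot tell the two kinds of silence apart.
2. The center replies privately to those who spoke and chooses its action.
3. The agents choose their actions.
4. New states are drawn.

Each party observes only its own states, actions, and conversations.

**Assumption 1.** *At time $T$ every agent submits a final statement and receives a payment $X_i$, which may be negative. Its utility is $r_i+X_i$.*

This is our finite-horizon form of the assumption of Seuken et al. that agents cannot hide from their debts forever.

**Definition 3 (Mechanism).** *A mechanism specifies finite message sets, a possibly randomized rule for the center, and payments that depend on the center's record. It is* balanced *if $\sum_iX_i=0$ after every history.*

An *equilibrium* is a Bayes-Nash equilibrium of the induced game. Deviations may combine lying, disobeying, and feigning inaccessibility. Let $V^*$ be the supremum of $E[W]$ over all mechanisms and all strategy profiles, ignoring incentives. A mechanism is *efficient* if it has an equilibrium with $E[W]=V^*$.

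Under a *direct rule*, accessible agents report their histories of states and actions. The center deterministically chooses its action and sends each of them an *emergency policy*, which prescribes actions until the next contact.

**Lemma 1.** *Some direct rule attains $V^*$ when the agents are truthful and obedient.*

*Proof.* Take any mechanism and strategy profile. Fix the coin flips of the center and the agents at values that do not lower expected welfare. A direct rule can imitate the resulting deterministic play. By induction it knows all earlier simulated messages and replies. From an accessible agent's history it computes that agent's simulated message, and then the center's replies and action. The agent hears nothing more until it is next accessible, so its actions until then are a function of its states. This function is its emergency policy. There are finitely many direct rules, so one of them attains the supremum. □

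## Incentive Analysis: Teams with Two Strangers

Let agents 1 and 2 be strangers, and call the other agents *witnesses*. Fix a rule for the center and a strategy profile $\sigma$, extended arbitrarily to impossible histories.

A witness's final statement is a *log* of all its states and actions. A stranger's final statement is a *claim* about its total reward. Let $\hat r_j$ be agent $j$'s total reward according to its statement. Following Mezzetti, define the unbalanced team payment

$$Y_i=\sum_{j\ne i}\hat r_j .$$

### The Ledger

List all choices and state transitions in the order in which they occur, using a fixed order for simultaneous ones. Leave out the submission of the witnesses' logs, which comes last.

The actions and states of stranger $i$ are its *private moves*. All other moves form the *ledger* $z=(z_1,\dots,z_m)$. The ledger contains all messages and silences, the center's choices and states, the witnesses' actions and states, and finally the two claims. Its length is $m=O(nT)$. The center can assemble it from its own record and the logs, and the result is correct if the logs are truthful.

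For $i\in\{1,2\}$, a move is on *side $i$* if it is a choice by agent $i$ or a transition of an agent $j$ with $i\in N_j$. The remaining moves are *neutral*. Because 1 and 2 are strangers, no move is on both sides. Moreover:

- The private moves of stranger $i$ are on side $i$.
- Given all earlier moves, the law of a move on side $i$ depends only on earlier ledger entries and earlier private moves of $i$.
- The law of a neutral move depends only on earlier ledger entries.

We now define a *forecast* $\phi_\ell(\cdot\mid z_{<\ell})$ for each entry $\ell$. For a neutral entry, the forecast is its law under $\sigma$. For an entry on side $i$, let $y_i$ range over the sequences of private moves of $i$ that precede it. Let $f_i(z_{<\ell},y_i)$ be the product of the probabilities under $\sigma$ of all preceding moves on side $i$, and let $p_\ell(\cdot\mid z_{<\ell},y_i)$ be the entry's law. Set

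$$\phi_\ell(z_\ell\mid z_{<\ell})=\frac{\sum_{y_i}f_i(z_{<\ell},y_i)\,p_\ell(z_\ell\mid z_{<\ell},y_i)}{\sum_{y_i}f_i(z_{<\ell},y_i)}.\tag{1}$$

If the denominator is zero, the forecast is a point mass on a fixed default value.

The *payer* of an entry is agent 2 if the entry is on side 1, and agent 1 otherwise. The next lemma shows that a payer can neither bias the forecast nor improve on it.

**Lemma 2.** *Let $i$ be the payer of entry $\ell$. Suppose that $i$ uses any strategy while the others follow $\sigma$. Then, in the true ledger, the law of $z_\ell$ given $z_{<\ell}$ and all earlier private moves of $i$ is $\phi_\ell(\cdot\mid z_{<\ell})$.*

*Proof.* This is immediate for a neutral entry. Otherwise, by symmetry, suppose that $i=1$ and the entry is on side 2. Group the factors in the probability of the preceding moves by side:

$$\Pr(z_{<\ell},y_1,y_2)=f_0(z_{<\ell})\,f_1'(z_{<\ell},y_1)\,f_2(z_{<\ell},y_2).$$

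Here $f_0$ collects the neutral moves, and agent 1's strategy appears only in $f_1'$. Given any $(z_{<\ell},y_1)$ of positive probability, the law of $y_2$ is therefore proportional to $f_2(z_{<\ell},y_2)$. Averaging $p_\ell$ over this law gives (1). □

### The Mechanism

Write $E_\phi[\,\cdot\mid z_{\le\ell}]$ for the expectation when the prefix $z_{\le\ell}$ is continued by drawing each later entry from its forecast. This is defined for every prefix. Since $Y_i$ is a function of the assembled ledger, we may set

$$\Delta_{i,\ell}=E_\phi[Y_i\mid z_{\le\ell}]-E_\phi[Y_i\mid z_{<\ell}].$$

**Mechanism 1 (Two-Strangers).**

1. *The center runs its rule in periods $0,\dots,T-1$.*
2. *It collects the final statements and assembles the ledger.*
3. *For every entry $\ell$, the payer of that entry pays $\Delta_{i,\ell}$ to each other agent $i$.*

Money only passes between agents, so the mechanism is balanced whatever they report. Let $\Lambda_i$ be the set of entries whose payer is $i$, which is empty for a witness. Telescoping the sum $\sum_\ell\Delta_{i,\ell}$ gives

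$$X_i=Y_i-E_\phi[Y_i]-\sum_{\ell\in\Lambda_i}\sum_{j\in I}\Delta_{j,\ell}.\tag{2}$$

**Lemma 3.** *Suppose that final statements under $\sigma$ are always truthful. If agent $i$ uses any strategy and the others follow $\sigma$, then*

$$E[r_i+X_i]=E[W]-E_\phi[Y_i].$$

*The last term does not depend on the strategy that $i$ uses.*

*Proof.* The other agents' statements are true, so $r_i+Y_i=W$. If $i$ is a witness, the double sum in (2) is empty. If $i$ is a stranger, all logs are truthful and the assembled ledger is the true one. By definition, $\Delta_{j,\ell}$ has mean zero when $z_\ell$ is drawn from its forecast. By Lemma 2, every term of the double sum therefore has mean zero. □

**Theorem 1.** *If $G$ contains two strangers, every instance on $G$ has a balanced mechanism with a sequential equilibrium of welfare $V^*$. Agents are truthful and obedient on its path, and all payments are $O(n^3T^2\bar r)$ in absolute value. Adding fixed transfers gives any desired division of $V^*$ into expected utilities.*

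*Proof.* Use the direct rule of Lemma 1, and let $\sigma^0$ be truthful, obedient play. No deviation raises $E[W]$ above $V^*$, so Lemma 3 already makes $\sigma^0$ a Bayes-Nash equilibrium. To obtain a sequential equilibrium, we adjust behavior and forecasts off the path.

Call an information set *fixed* if it is reached under $\sigma^0$ or is one at which a final statement is made. Call the others *free*. For $k\ge2$, define a completely mixed profile $\sigma^k$ as follows. At every information set, the agent moves uniformly at random with probability $1/k$. Otherwise it follows $\sigma^0$ at fixed sets, and at free sets it uses mixed moves that are chosen jointly to maximize $E[W]$.

Let $\phi^k$ be the forecasts for $\sigma^k$. Pass to a subsequence along which $\sigma^k\to\sigma$, $\phi^k\to\phi$, and the Bayesian beliefs converge. The limit $\sigma$ induces the same play as $\sigma^0$.

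We first show that $\sigma$ is sequentially rational if every agent's payoff is $W$. Consider a change of move at a single information set.

- At a free set it does not help in the limit. Indeed, $E[W]$ is affine in the behavior at that set, and the set is reached under $\sigma^k$. Hence, apart from trembles, $\sigma^k$ uses only conditionally optimal moves there.
- At a set on the path it does not help, because $\sigma$ attains $V^*$.
- At a final statement it does not affect $W$.

In a finite game with perfect recall, a consistent assessment with no profitable change at a single information set is sequentially rational (Hendon, Jacobsen, and Sloth 1996).

Now run Mechanism 1 with the limit forecasts $\phi$. Under the limit beliefs, other agents' statements are truthful. By (2), it remains to show that at each information set $H$ of a stranger $i$, the conditional mean of the double sum does not depend on how $i$ continues.

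Let $i$ follow $\sigma^k$ until $H$ and any fixed continuation from there, while the others follow $\sigma^k$. Evaluate the double sum with $\phi^k$ on the true ledger. Reaching $H$ is determined by earlier ledger entries and earlier private moves of $i$. By Lemma 2, the terms for entries after $H$ therefore have conditional mean zero. The terms for entries before $H$ are unaffected by the continuation. Letting $k\to\infty$ proves the claim.

Finally, $|\Delta_{j,\ell}|\le2nT\bar r$ and $m=O(nT)$, which gives the payment bound. Expected utilities sum to $V^*$, and fixed transfers that sum to zero change no incentives. □

In particular, participation can be made individually rational ex ante whenever the outside options sum to at most $V^*$.

### Computing the Payments

Finding an optimal policy is hard even without interactions (Seuken, Cavallo, and Parkes 2008). Lemma 3, however, applies to any plan. A plan within $\varepsilon$ of optimal becomes an $\varepsilon$-equilibrium, and a plan whose welfare no single agent can improve becomes an exact equilibrium. For compactly represented plans, the payments are easy to compute.

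**Theorem 2.** *Suppose that transitions and rewards are explicit rational tables and that final statements under $\sigma$ are truthful. Suppose that the strangers otherwise follow explicit finite-state controllers, and that the center and the witnesses run polynomial-time programs. Then exactly balanced payments satisfying Lemma 3 can be sampled in expected time polynomial in $n$, $T$, and these descriptions.*

*Proof.* Neutral entries can be sampled directly. For side $i$, the sums in (1) are those of a hidden Markov model whose hidden state consists of stranger $i$'s local state, last action, and controller state. The forward recursion evaluates them in polynomial time. To sample a claim, sample $y_i$ backward with weight $f_i$ and add up its rewards.

We can therefore simulate a continuation of any prefix. Replace each $E_\phi[Y_i\mid z_{\le\ell}]$ by the value of $Y_i$ on one simulated continuation. Given the ledger, every payment keeps its mean, and money still passes only between agents. □

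### Infinite Horizons

For an infinite horizon we replace Assumption 1 by the arrangement of Seuken et al. The center books payments to accounts, and each account is settled with interest at the agent's next contact. No agent can escape what is booked.

**Theorem 3.** *Let $T=\infty$, with discount factor $\gamma\in(0,1)$. Suppose that $G$ contains two strangers, and that under any play each agent is accessible at least once in every $L$ consecutive periods. Then there is a mechanism whose bookings sum to zero in every period and in which truthful, obedient play is an efficient Bayes-Nash equilibrium.*

*Proof.* Lemma 1 still holds, because direct rules form a compact product of finite sets on which discounted welfare is continuous. Use an optimal direct rule, and let $\sigma$ be truthful, obedient play.

There are no final statements. Instead, read agent $j$'s action, transition, and reward for period $t$ from the first history it reports in periods $t+1,\dots,t+L$. Use default values if there is no such report. These readings define the discounted sums $\hat r_j$ and the witnesses' ledger entries. They are correct for every agent who follows $\sigma$.

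Two ledgers that agree through period $t$ give values of $Y_i$ within $O(\gamma^t)$ of each other, with a constant that depends only on the instance. Hence $\Delta_{i,\ell}=O(\gamma^t)$ for the entries of period $t$, and $E_\phi[Y_i\mid z_{\le\ell}]\to Y_i$. Book the transfers for these entries in period $t+L$, scaled by $\gamma^{-(t+L)}$. Then (2) holds for present values, and its sum converges absolutely and uniformly.

A payment reveals only a function of the center's record. It can be treated as part of a reply, so it does not allow welfare above $V^*$. It is also determined by earlier ledger entries and ignored by $\sigma$, so Lemma 2 is unaffected. The proof of Lemma 3 now applies. □

## Impossibility: Teams without Strangers

We return to finite horizons. The next result covers every mechanism, including those that randomize or secretly ask agents to monitor each other.

**Theorem 4.** *Suppose that $G$ has no strangers, and let $B>0$ and $\varepsilon\in(0,1)$. There are a number $\lambda>0$ and an instance on $G$, with $T=\lceil\log_2n\rceil+4$ and $\bar r\le2n+1$, such that:*

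*(a) No balanced mechanism is efficient, whatever the size of its payments.*

*(b) Some mechanism without payments has an equilibrium with $E[W]\ge V^*-n\lambda$.*

*(c) Every equilibrium of every balanced mechanism with all $|X_i|\le B$ has $E[W]\le V^*-(n-1-\varepsilon)\lambda$.*

By (b) and (c), bounded balanced payments recover at most a $(1+\varepsilon)/n$ fraction of the welfare lost without payments. Since $T$ and the bound on $\bar r$ do not depend on $B$, we may take $B$ far above the payment bound of Theorem 1.

*Proof.* Put $h=\lceil\log_2n\rceil$. We first find a *root* $\rho$ that every agent can reach along at most $h$ edges. The argument is standard for so-called nonsplit graphs (see Függer, Nowak, and Winkler 2020). Place a token on every agent and pair up the occupied vertices. Each pair lies in some $N_j$, so its tokens can all move to $j$ in one step. This halves the number of occupied vertices, rounding up. After $h$ steps only one remains.

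**The instance.** Choose $\delta\in(0,1/2)$ small in terms of $n$, $B$, and $\varepsilon$. Then choose $q>0$ sufficiently small, and in particular with $2n^3q\le\varepsilon\delta/2$. Set

$$\beta=n-\delta>1,\qquad\lambda=q\delta,\qquad K=2n+1,\qquad\tau=h+2.$$

For a bit vector $x$, let $\mathrm{odd}(x)\in\{0,1\}$ be its parity. Agents retain in their states whatever they observe. The only actions and rewards are the following.

- *Period 0.* Agent $i$ chooses a level $a_i\in\{0,1,2\}$ and earns $q\beta$ if $a_i\ge1$. It draws a uniform bit $x_i$. It becomes a *spy* with probability $qa_i$, and a *worker* otherwise. A spy also draws a pad of uniform bits $w_{i,j,k}$. All these draws are independent.
- *Period 1.* Each agent $j$ draws a register $e_j\in\{0,1\}^{N_j}$. If $N_j$ contains exactly one spy $i$, then $e_{j,k}=x_k\oplus w_{i,j,k}$ for $k\in N_j$. Otherwise the register is uniformly random.
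- *Periods $2,\dots,\tau-1$.* Each agent $j$ copies all registers held by members of $N_j$. At time $\tau$ the root therefore holds $e=(e_1,\dots,e_n)$.
- *Period $\tau$.* The center's action is a guess $\hat e$, which all accessible agents observe. The root loses 1 if $\hat e\ne e$.
- *Period $\tau+1$.* The center's action is a vector $d\in\{0,1\}^n$, which all agents observe. A worker $i$ earns $2\,\mathrm{odd}(d)-K\mathbf 1[d_i\ne x_i]$. A spy earns $-K\,\mathrm{odd}(d)$.

Nobody is accessible at times $1,\dots,\tau-1$. At time $\tau$ exactly the root and the spies are accessible, and afterward everyone is.

Two properties drive the proof. First, when there is at most one spy, $e$ is uniform and independent of $x$. Second, a lone spy who learns $e$ can decode all of $x$, because it shares some $N_j$ with every other agent.

**Welfare.** Say that a *mistake* occurs if $\hat e\ne e$, or $d_i\ne x_i$ for some worker $i$, or $d$ is odd while there is a spy. Let $M$ be the number of agents with $a_i\ge1$, and $M_2$ the number with $a_i=2$. After a mistake in $d$, the last period's rewards sum to at most $2n-K=-1$. Hence, in every play,

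$$W\le q\beta M+2n\,\mathrm{odd}(x)\,\mathbf 1[\text{no spy}]-\mathbf 1[\text{mistake}].$$

The bits are independent of the levels and of who is a spy. Also,

$$\prod_i(1-qa_i)\le1-q(M+M_2)+2n^2q^2\,\mathbf 1[M>0].$$

Every mechanism and strategy profile therefore satisfies

$$n-E[W]\ \ge\ \lambda\,E\!\left[M-\tfrac\varepsilon2\mathbf 1[M>0]\right]+qn\,E[M_2]+\Pr(\text{mistake}).\tag{3}$$

All three terms on the right are nonnegative. Welfare $n$ is attained if everyone chooses level 0, the root reports $e$, and everyone then reports its bit. So $V^*=n$, and efficient play has $M=0$ and no mistakes almost surely.

**Play without payments.** Let the center announce the registers that the root reports. It then asks each agent for either its bit or the word "spy", with silence counting as "spy". It copies the reported bits into $d$. If any positions remain, it fills them so that $d$ is even.

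We claim that choosing level 1 and reporting truthfully is an equilibrium. The root only loses by misreporting $e$. In the last period, a truthful worker earns at least 0 and a lying worker at most 0. A truthful spy earns 0, which is its maximum. With truthful reports, level $a$ yields

$$q\beta\,\mathbf 1[a\ge1]+(1-qa)(1-q)^{n-1},$$

which is largest at $a=1$ because $\beta>1$. Welfare is $nq\beta+n(1-q)^n\ge n-n\lambda$. This proves (b).

**A deviation open to everyone.** Fix a balanced mechanism and an equilibrium with $E[W]\ge n-n\lambda$. Other equilibria are inefficient and already satisfy (c). By (3),

$$E[M_2]\le\delta,\qquad\Pr(\text{mistake})\le nq.$$

Let $\omega$ collect the coin flips of the center and of the agents' strategies. The levels depend only on $\omega$. Let $\mathcal P(\omega,x,e)$ be the equilibrium play when nobody becomes a spy and the bits and registers are $x$ and $e$. Write $E^0$ for the expectation over this play when $x$ and $e$ are uniform and independent of each other and of $\omega$. Write $E^{\rm ev}$ for the same expectation conditioned on $x$ being even.

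Given $\omega$, nobody becomes a spy with probability at least $1-2nq\ge1/2$. So mistakes have probability at most $2nq$ under $E^0$, and at most $4nq$ under $E^{\rm ev}$.

Agent $i$ deviates as follows. If its strategy calls for a level $a_i<2$, it chooses $a_i+1$. If it then becomes a spy, it declares this event *extra* with probability $1/(a_i+1)$. Given $\omega$ with $a_i<2$, the extra event has probability $q$.

Outside the extra event, the agent follows its equilibrium strategy as if it had chosen $a_i$. In the extra event, it impersonates a worker of level $a_i$:

1. It obtains the registers. The root holds them. Any other agent feigns inaccessibility at time $\tau$ and observes the center's guess $\hat e$.
2. It decodes the other agents' bits and sets $x_i'=\bigoplus_{k\ne i}x_k$.
3. It follows its equilibrium strategy for a worker with bit $x_i'$ who received the registers that it actually received.

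Couple the two plays with a uniform $u\in[0,1]$. Agent $i$ is a spy in both plays when $u<qa_i$, and the extra event is $qa_i\le u<q(a_i+1)$ with $a_i<2$. Outside the extra event, the only effect on its utility is through its period-0 reward.

Now condition on $\omega$, on the extra event, and on there being no other spy. The undeviated play is $\mathcal P(\omega,x,e)$ with $(x,e)$ uniform. In the deviated play $(x,e)$ is uniform as well. Let $x'$ be $x$ with bit $i$ replaced by the parity of the others. Then $x'$ is a uniform even vector, independent of $e$.

Suppose that $\mathcal P(\omega,x',e)$ contains no mistake. We claim that, to the center and all other agents, the deviated play is identical to it. If $i$ is the root, it decodes correctly and the claim is immediate. Otherwise, a worker $i$ would be silent from time 1 through time $\tau$, and its bit would affect nobody before time $\tau+1$. The center thus makes the same guess as in $\mathcal P(\omega,x',e)$, namely $\hat e=e$. So $i$ again decodes correctly, and the claim follows.

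In this case $d=x'$ is even, and $i$ earns nothing after period 0. In a mistake-free undeviated play it earns $2\,\mathrm{odd}(x)$, which has mean 1. Its gain $\Gamma_i$ from the deviation therefore satisfies

$$\frac{\Gamma_i}{q}=\beta\Pr(a_i=0)+E^{\rm ev}\big[X_i\mathbf 1[a_i<2]\big]-E^0\big[(1+X_i)\mathbf 1[a_i<2]\big]+\xi_i.\tag{4}$$

The error $\xi_i$ accounts for other spies and for mistakes. It is zero if both have probability zero. If payments are bounded by $B$, then $|\xi_i|\le Cq$ for a constant $C$ that depends only on $n$ and $B$.

**Summing the gains.** Suppose first that the equilibrium is efficient. Then all levels are 0 and every $\xi_i$ is zero. The payments cancel when we sum (4) over $i$, and so

$$\sum_i\Gamma_i=qn(\beta-1)>0.$$

Some agent gains by deviating, a contradiction. This proves (a).

For (c), balance gives $\big|\sum_iX_i\mathbf 1[a_i<2]\big|\le BM_2$. The levels have the same law under $E$, $E^0$, and $E^{\rm ev}$. Summing (4) and using $\Gamma_i\le0$ yields

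$$0\ \ge\ \beta\,(n-E[M])-n-2B\delta-nCq.$$

Hence, for sufficiently small $\delta$ and $q$,

$$n-E[M]\ \le\ \frac{n+2B\delta+nCq}{n-\delta}\ \le\ 1+\frac\varepsilon2.$$

Substituting in (3) gives $n-E[W]\ge(n-1-\varepsilon)\lambda$. □

Theorems 1 and 4 together give the characterization.

**Theorem 5.** *Every finite-horizon instance on $G$ has an efficient, balanced mechanism if and only if $G$ contains two strangers.*

## The Role of Inaccessibility

For comparison, we determine the boundary when backdating is impossible. The two directions adapt the arguments of Athey and Segal and of Holmström, respectively.

**Theorem 6.** *Every finite-horizon instance on $G$ in which all states are accessible has an efficient, balanced mechanism if and only if $N_j\ne I$ for every $j$.*

*Proof.* Suppose that for each $j$ there is an agent $b(j)\notin N_j$. Agents report their states at every time $1,\dots,T$, and silence is read as a default state. The center applies an optimal deterministic policy of the joint MDP to the reports and recommends actions accordingly. Truthful, obedient play attains $V^*$.

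Let the ledger list, for each time, the center's state followed by the reports. Compute $\hat r_j$ from $j$'s reports and recommended actions. Forecast each entry by $P_c$ or $P_j$, evaluated at the previous entries and the prescribed actions. Use the transfers of Mechanism 1, with $b(j)$ as the payer for $j$'s reports and agent 1 as the payer for the center's states.

If only $b(j)$ deviates, all members of $N_j$ are truthful and obedient. The forecast of $j$'s report is then its true law given the past. This remains so given the earlier entries for the same time, because new states are drawn independently. The forecast of the center's state is always correct. The double sum in (2) thus has mean zero, and efficiency follows as in Lemma 3.

Conversely, suppose that $N_j=I$. Let there be one period, in which each agent works or shirks. Shirking earns $3/4$. Agent $j$ also receives an output, which is 0 or 2 with equal probability if nobody shirks, 0 if one agent shirks, and $-n$ otherwise. Then $V^*=1$, and efficiency requires that everyone work.

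In an efficient equilibrium, any agent could shirk and then report as if it had worked. Whoever does so, the center's record has its equilibrium law conditioned on output 0. With balanced payments, the utilities from these $n$ deviations sum to $3n/4>1$. The equilibrium utilities sum to 1, so one of the deviations is profitable. □

The two boundaries can be far apart. Suppose that each agent is directly influenced by at most $d$ others. With permanent accessibility, $d\le n-2$ suffices. With inaccessibility, the sets $N_j$ cover at most $n\binom{d+1}2$ pairs, so strangers exist whenever $d^2+d+1<n$.

The latter bound is tight when $d$ is a prime power and $n=d^2+d+1$. Identify the agents with the points of a projective plane of order $d$. By Hall's theorem, each point $j$ can be assigned a distinct line $N_j$ through it. Every two agents then lie in a common $N_j$. Inaccessibility thus lowers the degree of interaction that can always be tolerated from about $n$ to about $\sqrt n$. The smallest graph on which it makes a difference is the directed triangle.

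## Conclusion

We have shown how far the independence assumption in PS-DEC-MDPs can be relaxed while keeping both efficiency and exact budget balance. One pair of agents who never appear in the same transition function is enough, because each can serve as budget breaker for the other's side. On every graph without such a pair, there is an instance in which backdating rules out an efficient, balanced mechanism.

The positive result shares the limitations of the techniques it builds on. Agents are only weakly motivated to make truthful final statements, inefficient equilibria may coexist with the efficient one, and participation is guaranteed only ex ante. Two questions remain open. One is to characterize the graphs on which balanced mechanisms with unbounded payments can approach efficiency without attaining it. The other is to extend the characterization to models with state variables that no agent observes.

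## References

Athey, S., and Segal, I. 2013. An efficient dynamic mechanism. *Econometrica* 81(6):2463–2485.

Csóka, E. 2006. Efficient teamwork. arXiv:cs/0602009.

d'Aspremont, C., and Crémer, J. 2024. Bayesian implementation, efficiency, and independence classes. Working Paper 1593, Toulouse School of Economics.

d'Aspremont, C.; Crémer, J.; and Gérard-Varet, L.-A. 2004. Balanced Bayesian mechanisms. *Journal of Economic Theory* 115(2):385–396.

d'Aspremont, C., and Gérard-Varet, L.-A. 1979. Incentives and incomplete information. *Journal of Public Economics* 11(1):25–45.

Fudenberg, D.; Levine, D.; and Maskin, E. 1994. The folk theorem with imperfect public information. *Econometrica* 62(5):997–1039.

Függer, M.; Nowak, T.; and Winkler, K. 2020. On the radius of nonsplit graphs and information dissemination in dynamic networks. *Discrete Applied Mathematics* 282:257–264.

He, W., and Li, J. 2016. Efficient dynamic mechanisms with interdependent valuations. *Games and Economic Behavior* 97:166–173.

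Hendon, E.; Jacobsen, H. J.; and Sloth, B. 1996. The one-shot-deviation principle for sequential rationality. *Games and Economic Behavior* 12(2):274–282.

Holmström, B. 1982. Moral hazard in teams. *Bell Journal of Economics* 13(2):324–340.

Kosenok, G., and Severinov, S. 2008. Individually rational, budget-balanced mechanisms and allocation of surplus. *Journal of Economic Theory* 140(1):126–161.

Liu, H. 2018. Efficient dynamic mechanisms in environments with interdependent valuations: The role of contingent transfers. *Theoretical Economics* 13(2):795–829.

Liu, M.; Farina, G.; and Ozdaglar, A. 2026. Equilibrium with internal transfers. arXiv:2606.20960.

Mahajan, A. 2013. Optimal decentralized control of coupled subsystems with control sharing. *IEEE Transactions on Automatic Control* 58(9):2377–2382.

Mezzetti, C. 2004. Mechanism design with interdependent valuations: Efficiency. *Econometrica* 72(5):1617–1626.

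Miller, N. H. 1997. Efficiency in partnerships with joint monitoring. *Journal of Economic Theory* 77:285–299.

Rahman, D., and Obara, I. 2010. Mediated partnerships. *Econometrica* 78(1):285–308.

Seuken, S.; Cavallo, R.; and Parkes, D. C. 2008. Partially-synchronized DEC-MDPs in dynamic mechanism design. In *Proceedings of the Twenty-Third AAAI Conference on Artificial Intelligence*.
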